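# On the First-Passage Complexity of the Actor-Critic Method in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods alternate between evaluating a policy and improving it by a stochastic gradient step. Kumar, Koppel and Ribeiro measure their complexity by the first time $K_\epsilon$ at which the squared policy gradient falls below $\epsilon$. For actor step-size $k^{-a}$ and critic error $k^{-b}$, they bound it by $\epsilon^{-1/\min\{a,1-a,b\}}$, which is at best $\epsilon^{-2}$. This work determines the exact worst-case exponent of $K_\epsilon$ for all $a$, $b$ and every number $d\ge2$ of policy parameters. If the critic is accurate only in mean, their exponent is tight already with two parameters. Restarting the critic replaces $b$ by $2b$ and gains nothing more. With a Lipschitz Hessian and a standard condition on the noise at saddle points, the same algorithm beats $\epsilon^{-2}$ in every fixed dimension. With the best step-size exponent and $b\ge2/7$, its complexity is $\epsilon^{-7/4}$ for $2\le d\le9$ and $\epsilon^{-2+6/(3d-4)}$ for $d\ge10$, up to subpolynomial factors. The matching lower bounds are finite Markov decision processes with two actions. The same exponents govern the best iterate of plain stochastic gradient descent.

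## 1 Introduction

Actor-critic algorithms (Konda and Tsitsiklis, 2000) follow an estimate of the policy gradient built from a learned action-value function. Kumar, Koppel and Ribeiro (2019), henceforth KKR, treat the critic as a black box. Their main theorem turns any rate for the critic into a bound on the number $K_\epsilon$ of actor updates made before the first nearly stationary policy. From it they select the step-size $k^{-1/2}$, and their bound improves with the critic's rate $b$ until $b=1/2$.

That proof bounds the smallest gradient along the run by the average gradient. This step could lose a great deal. A noisy actor fluctuates around a stationary point, and in low dimension it occasionally passes much closer than its typical distance. In this work we determine exactly how much is lost.

**First Passage of Actor-Critic.** Table 1 gives the answer. Every entry is both an upper and a lower bound.

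| Critic | Assumptions | Exponent $\ell^*$ in $K_\epsilon\approx\epsilon^{-1/\ell^*}$ | $1/\ell^*$ for the best $a$ |
|---|---|---|---|
| Accurate in mean | 1 | $\min\{a,\ 1-a,\ b\}$ | $\max\{2,\frac1b\}$ |
| Restarted | 1 | $\min\{a,\ 1-a,\ 2b\}$ | $\max\{2,\frac1{2b}\}$ |
| Restarted | 1 and 2 | $\min\{\frac{4a}3,\ 1-a,\ 2b,\ a+\frac{6(1-a)}{3d-4}\}$ | $\max\{\frac74,\ 2-\frac6{3d-4},\ \frac1{2b}\}$ |

*Table 1: Exact rates for $d\ge2$. Assumption 1 is the setting of KKR. Assumption 2 adds smoothness and noise at saddle points.*

The last row is the main result. Its dependence on $d$ comes from gradient noise of rank one, which makes small balls harder to hit than isotropic noise does.

Later analyses of actor-critic reach $\epsilon^{-2}$ total samples up to logarithms (Xu, Wang and Liang, 2020; Olshevsky and Gharesifard, 2022; Chen and Zhao, 2022). Variance-reduced policy gradient reaches $\epsilon^{-3/2}$ by changing the update (Xu, Gao and Gu, 2020). The lower bounds of Paczolay et al. (2026) concern a black-box feedback model and build on the high-dimensional instances of Arjevani et al. (2019).

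The closest results concern stochastic gradient descent (SGD), and we quote them for the squared gradient norm. Drori and Shamir (2019) show that the best iterate needs $\epsilon^{-2}$ steps, even for quadratics, in a dimension that grows with the number of steps. Fang, Lin and Zhang (2019) obtain $\epsilon^{-7/4}$ under a Lipschitz Hessian and dispersive noise, but for an adaptively chosen *average* of iterates. We show that dimension two suffices for the $\epsilon^{-2}$ lower bound when only the gradient is Lipschitz. In the smooth case, the iterates themselves attain $7/4$ precisely up to dimension nine. For hitting times, Chen, Du and Tong (2019) obtain the exponent $\min\{a,1-a\}$ for Langevin dynamics. Galatolo and Chrétien (2026) study shrinking targets for a fixed random dynamical system, whereas our step-size shrinks with the target.

Sections 2 and 3 describe the problem and the algorithm, and Section 4 states the main theorem. Section 5 proves the upper bound for smooth policies, with three lemmas deferred to the Appendix. Section 6 gives the lower bounds.

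## 2 Reinforcement Learning

Consider a Markov decision process (MDP) with reward $R$, discount $\gamma\in(0,1)$ and initial state $s_0$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, generates states $s_t$ and actions $A_t$. Its value is $J(\theta)=\mathbb E\sum_t\gamma^tR(s_t,A_t)$, and its action-value function is $Q_\theta$. The first assumption collects the conditions used by KKR.

**Assumption 1.**

(i) The reward is bounded. The score $\nabla\log\pi_\theta(A\mid s)$ is bounded and Lipschitz in $\theta$, uniformly in $(s,A)$.

(ii) $Q_\theta=\xi_*(\theta)^\top\varphi$ for a bounded feature map $\varphi$. The vectors $\xi_*(\theta)$ and all outputs of the critic lie in a fixed ball.

By the policy gradient theorem (Sutton et al., 2000), $\nabla J(\theta)$ is the mean of
$$G(\theta)=\sum_{t\ge0}\gamma^tQ_\theta(s_t,A_t)\nabla\log\pi_\theta(A_t\mid s_t).$$

The second assumption is used only for the last row of Table 1.

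**Assumption 2.**

(i) $\nabla^2J$ is Lipschitz.

(ii) There is $c_0>0$ such that, whenever the largest eigenvalue of $\nabla^2J(\theta)$ is positive, it has a unit eigenvector $v$ with $\mathbb E(v^\top G(\theta))^2\ge c_0$.

Part (ii) is the correlated negative curvature condition of Daneshmand et al. (2018), written for maximization. Zhang et al. (2020) derive conditions of both kinds for policy gradient. The noise may be degenerate in all other directions.

Throughout, $c$ and $C$ denote positive constants that depend only on $a,b,d,\gamma$ and the constants in the assumptions. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$. Besides the inequalities of Azuma, Freedman and Berry–Esseen, we use one external result.

**Gaussian approximation** (Zaitsev, 1987, Theorem 1.1). *Let $S$ be a finite sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\sigma$. Let $Z$ be centered Gaussian with the same covariance. For every Borel set $E$ and its $\lambda$-neighborhood $E^\lambda$,*
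$$\Pr(S\in E)\le\Pr(Z\in E^\lambda)+C_de^{-c_d\lambda/\sigma},\tag{1}$$
*and the same holds with $S$ and $Z$ exchanged.*

## 3 From Actor-Critic to Biased Gradient Ascent

At iteration $k\ge1$ the critic returns $\xi_k$. The actor then draws a fresh rollout of $\pi_{\theta_k}$ and updates
$$\theta_{k+1}=\theta_k+\eta_k\hat g_k,\qquad \hat g_k=\sum_{t=0}^{k+2}\gamma^t\,\xi_k^\top\varphi(s_t,A_t)\,\nabla\log\pi_{\theta_k}(A_t\mid s_t),$$
where $\eta_k=k^{-a}$ and $a\in(0,1)$. This is the discounted finite-horizon update of KKR. We have absorbed their factor $1/(1-\gamma)$ into the scale of the rewards and lengthened the rollout by three steps.

Let $e_k=\xi_k-\xi_*(\theta_k)$, and let $\mathcal F_k$ be the history before the $k$-th critic call. For $b\in(0,1]$ we distinguish two guarantees:
$$\text{(M)}\quad\mathbb E\|e_k\|\le L_1k^{-b},\qquad\qquad\text{(R)}\quad\mathbb E\big[\|e_k\|\,\big|\,\mathcal F_k\big]\le L_1k^{-b}.$$
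Condition (M), accuracy in mean, is Proposition 1 of KKR. Condition (R) holds when the critic is restarted on fresh data at every iteration, as in their algorithm, and its guarantee is uniform in $\theta$.

**Lemma 1.** *Under Assumption 1, $J$, $G$ and $\hat g_k$ are bounded, and $\|\hat g_k-G(\theta_k)\|\le C(\|e_k\|+\gamma^k)$ on a common rollout. Any two rollouts can be coupled so that $\mathbb E\|G(\theta)-G(\theta')\|\le C\|\theta-\theta'\|$. In particular, $\nabla J$ is Lipschitz.*

*Proof.* The first claims follow by summing geometric series. Since the score is bounded, $\pi_\theta(\cdot\mid s)$ is Lipschitz in total variation. Couple the actions maximally, and the transitions identically, for as long as the rollouts agree. They separate by time $t$ with probability at most $C(t+1)\|\theta-\theta'\|$. Summing against $\gamma^t$ shows first that $Q_\theta$ is Lipschitz in $\theta$, and then gives the bound for $G$. ∎

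**Examples of Actor Updates.** All our lower bounds use one MDP. Write $x,y$ for the first two coordinates of $\theta$, and $\mathbf e_y$ for the second basis vector.

**Lemma 2.** *Let $f,w$ have bounded Lipschitz gradients and satisfy $|f|+|w|\le1/4$. There is a finite MDP with two actions and four features that satisfies Assumption 1 and has $J=f$. For any bounded scalars $v_k$ chosen by the critic, an error $\|e_k\|\le16|v_k|$ produces the update*
$$\theta_{k+1}=\theta_k+\eta_k\big[\kappa_k(\nabla f+z_k\nabla w)(\theta_k)+\kappa_k'v_k\mathbf e_y\big].\tag{2}$$
*Here the $z_k$ are independent uniform signs and $\kappa_k,\kappa'_k\in[2/3,2]$. Moreover, $\mathbb E[\kappa_k\mid\mathcal F_k,z_k]=1$ and $|\kappa_k-1|\le2(|f|+|w|)(\theta_k)$.*

*Proof.* Take $\gamma=1/2$ and actions $A=\pm1$. Regardless of the actions, the process visits $s_0$, a uniform context $z=\pm1$, two states $p_1,p_2$, and then an absorbing state. The reward is $2A$ at the contexts and zero elsewhere.

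The policy plays $A$ with probability $(1+AF(\theta))/2$. The tilt $F$ equals $f+zw$ at context $z$, $\frac12\sin y$ at $p_1$, $\frac12\cos y$ at $p_2$, and zero elsewhere. Then $J=f$. The features $(1_{s=s_0},\,R,\,A1_{s=p_1},\,A1_{s=p_2})$ represent $Q_\theta$ with $\xi_*=(f(\theta),1,0,0)$.

At each state the score is $A\kappa\nabla F$, where $\kappa=1/(1+AF)\in[2/3,2]$ has mean one. The context therefore contributes the first term of (2). With $e_k=v_k(0,0,8\cos y_k,-16\sin y_k)$, the states $p_1,p_2$ contribute $v_k(\kappa^{(1)}\cos^2y_k+\kappa^{(2)}\sin^2y_k)\mathbf e_y$. ∎

## 4 Exact Rate of Generic Actor-Critic

As in KKR, let
$$K_\epsilon=\min\{k:\|\nabla J(\theta_k)\|^2<\epsilon\}.$$
Fix $a,b,d$ and a set of assumptions. Call $\ell>0$ *attainable* if, for every value of $\gamma$ and of the constants in the assumptions,
$$\sup\Pr\big(K_\epsilon>\epsilon^{-1/\ell}\big)\to0\qquad\text{as }\epsilon\to0.$$
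The supremum is over all MDPs, policies, critics and initial points that satisfy the assumptions with those constants. Let $\ell^*$ be the supremum of the attainable $\ell$.

**Theorem 1.** *Let $d\ge2$, $a\in(0,1)$ and $b\in(0,1]$, and let Assumption 1 hold.*

*(i) Under (M), $\ \ell^*=\min\{a,1-a,b\}$.*

*(ii) Under (R), $\ \ell^*=\min\{a,1-a,2b\}$.*

*(iii) Under (R) and Assumption 2,*
$$\ell^*=\min\Big\{\frac{4a}3,\ \ 1-a,\ \ 2b,\ \ a+\frac{2(1-a)}{d-4/3}\Big\}.\tag{3}$$

*Proof.* The upper bounds on $K_\epsilon$ are Propositions 1 and 2. The lower bounds are Propositions 3–6, as explained at the end of Section 6. ∎

**Corollary 1.** *In case (iii), suppose $b\ge2/7$. For $2\le d\le9$, the best value of $1/\ell^*$ is $7/4$, attained at $a=3/7$. For $d\ge10$ it is $2-6/(3d-4)$, attained at $a=(3d-10)/(6d-14)$.*

*Proof.* The first two terms of (3) meet at $a=3/7$ with value $4/7$. The last term is at least $4/7$ there exactly when $d\le9$. For $d\ge10$ the last term increases with $a$, and the optimum is where it meets $1-a$. ∎

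**Remark 1.** KKR assign $b=1/3$ to their gradient temporal difference critic and $b=2/5$ to its accelerated version, and obtain $\epsilon^{-3}$ and $\epsilon^{-5/2}$. By Theorem 1, restarted critics with these rates both give the same exponent as an exact critic. A faster critic stops helping at $b=1/4$ in case (ii), and no later than $b=2/7$ in case (iii).

The next proposition contains the elementary upper bounds. Its first claim is the standard argument for biased gradients. Its second shows that $d\ge2$ is necessary in Theorem 1.

**Proposition 1.** *Let Assumption 1 hold. Then $\ell^*\ge\min\{a,1-a,b\}$ under (M), and $\ell^*\ge\min\{a,1-a,2b\}$ under (R). If $d=1$, then (M) already gives $\ell^*\ge\min\{2a,1-a,2b\}$.*

*Proof.* Let $B_k=\|\mathbb E[\hat g_k\mid\mathcal F_k]-\nabla J(\theta_k)\|$. Lemma 1 gives
$$\mathbb E[J(\theta_{k+1})\mid\mathcal F_k]\ge J(\theta_k)+\tfrac12\eta_k\big(\|\nabla J(\theta_k)\|^2-B_k^2\big)-C\eta_k^2.$$
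Under (M), $\mathbb EB_k^2\le C\,\mathbb EB_k\le Ck^{-b}$. Under (R), $B_k^2\le Ck^{-2b}$. Sum over $n\le k<2n$ and apply Markov's inequality.

Now let $d=1$ and $\ell<\min\{2a,1-a,2b\}$. Put $\delta=n^{-\ell/2}$ and $T=n^{1-a}$, and suppose $|J'(\theta_k)|\ge\delta$ throughout $[n,2n]$. The steps have length $o(\delta)$, so $J'$ has constant sign and size at least $\delta/2$ on the interval they sweep. Since $J$ is bounded, this interval has length at most $C/\delta$. Summing the updates gives
$$\delta T/2\le C/\delta+\Big|\sum_{n\le k<2n}\eta_k\big(\hat g_k-J'(\theta_k)\big)\Big|.$$
The right side has expectation at most $C/\delta+CT(n^{-1/2}+n^{-b})=o(\delta T)$. The supposed event therefore has probability $o(1)$. ∎

## 5 Rates of Actor-Critic with Smooth Policies

In this section we assume (R) and Assumptions 1 and 2. We cut the run into epochs, each of which either increases $J$ or makes an attempt to hit a small ball. Ending an epoch on exit from a ball follows Fang, Lin and Zhang (2019). Trading movement for progress is the "improve or localize" principle of Jin, Netrapalli and Jordan (2018).

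If the right side of (3) is at most $a$, Proposition 1 suffices. Otherwise fix $\ell$ strictly between $a$ and that value. For large $n$ put
$$\eta=n^{-a},\qquad T=n\eta,\qquad\delta=n^{-\ell/2},\qquad r=\delta/\sqrt\eta<1,\qquad p=\max\{d,7\}-\tfrac43.$$
We have $p(\ell-a)/2<1-a$. For $d\ge7$ this comes from the last term of (3). For $d<7$ it follows from $\ell-a<\ell/4<(1-a)/4$. Hence a sufficiently small positive power $\Lambda$ of $n$ satisfies
$$\Lambda^{100}\max\{\eta^{2/3},\,T^{-1/2},\,n^{-b}\}\le\delta,\qquad Tr^p\ge\Lambda^{100}.\tag{4}$$
Define two durations and two radii by
$$\tau=\Lambda^8r^{-2},\qquad u=\tau/\Lambda,\qquad\rho=\Lambda^5\eta/\delta,\qquad\bar\rho=\Lambda^2\rho.$$
Then $\rho^2/\tau=\Lambda^2\eta$ and $\rho/\tau=\delta/\Lambda^3$.

Call a point with gradient $g$ and Hessian $H$ *calm* if
$$H\preceq I/u\qquad\text{and}\qquad\big\|(|H|+I/\tau)^{-1}g\big\|\le\Lambda\rho.\tag{5}$$
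The first epoch starts at iteration $n$, and each later one starts where the previous one ends. Elapsed time is the sum of the step-sizes.

- An epoch that starts at a calm point ends when its elapsed time reaches $u$ or its displacement exceeds $\bar\rho$.
- Any other epoch ends when its elapsed time reaches $\tau$ or its displacement exceeds $\rho$.

We consider the first $M=\lfloor T/(8\tau)\rfloor$ epochs. They finish before iteration $2n$, so their step-sizes lie in $[\eta/2,\eta]$. Probabilities in Lemmas 3 and 5 are conditional on the history at the start of the epoch.

**Lemma 3.** *W.o.p., an epoch with final displacement $x$ changes $J$ by at least $\|x\|^2/(8\tau)-\Lambda\eta$. If its start is not calm, then $\|x\|>\rho$ with probability $1-o(1)$.*

*Proof.* See Appendix A.1. ∎

During a calm epoch the gradient is close to a linear process, whose drift and noise may be arbitrarily ill-conditioned. The following inequality handles all such processes at once, and is the source of the number $4/3$.

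**Lemma 4.** *Let $u\ge1$ and $0<r\le1$ be arbitrary. Let $H$ be symmetric with $H\preceq I/u$, let $\Sigma\succeq0$, and suppose $\|H\|,\|\Sigma\|\le L$. Put*
$$\Gamma_t=\int_0^te^{sH}H\Sigma He^{sH}\,ds,\qquad\Delta_t=\det(I+r^{-2}\Gamma_t)^{1/2}.$$
*Then, with $C$ depending only on $d$ and $L$,*
$$\int_0^u\frac{\Delta_u}{\Delta_t}\,dt\le C(u+r^{-p}).$$

*Proof.* See Appendix A.2. ∎

**Lemma 5.** *An epoch with a calm start contains an iterate with $\|\nabla J\|<\delta$ with probability at least $p_0=cu/(u+r^{-p})$.*

*Proof.* See Appendix A.3. ∎

**Proposition 2.** *The exponent $\ell^*$ is at least the right side of (3).*

*Proof.* By Lemma 3, the expected gain of every epoch is at least $-2\Lambda\eta$. If its start is not calm, the expected gain is at least $\Lambda^2\eta/16-2\Lambda\eta$. Since $J$ is bounded, the expected number of non-calm epochs is at most
$$C/(\Lambda^2\eta)+32M/\Lambda.$$
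This is $o(M)$, because $M\Lambda^2\eta\ge cT\delta^2/\Lambda^6\to\infty$. Thus at least $M/2$ epochs are calm with probability $1-o(1)$.

By Lemma 5 and successive conditioning, the probability that at least $M/2$ calm epochs occur and all of them fail is at most $(1-p_0)^{M/2}$. By (4),
$$Mp_0\ge c\min\{M,\ Tr^p/\Lambda\}\to\infty.$$
Hence $\Pr(K_{n^{-\ell}}>2n)\to0$ uniformly, and every exponent below $\ell$ is attainable. ∎

## 6 Lower Bounds for Actor-Critic

Every example is an instance of (2), and $\alpha>0$ denotes a sufficiently small constant. We say that an instance *forces* $\ell_0$ if, almost surely, no iterate is stationary and $\|\nabla J(\theta_k)\|^2\ge k^{-\ell_0-o(1)}$. In that case $K_\epsilon\ge\epsilon^{-1/\ell_0+o(1)}$ almost surely, so $\ell^*\le\ell_0$.

The instances of Propositions 3–5 do not depend on $\epsilon$. In each, the iterates remain in a convex set $\Theta$. The function $f$ is given by a concave formula on the 1-neighborhood of $\Theta$ and is cut off smoothly farther away. Assumption 2(ii) is vacuous on that neighborhood.

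To make Assumption 2(ii) hold everywhere, enlarge the context by independent signs $z_i',z_i''$ and add
$$\alpha\chi(\theta)\sum_{i\le d}\big(z_i'\sin\theta^{(i)}+z_i''\cos\theta^{(i)}\big)$$
to its tilt. Here $\chi$ is a smooth cutoff that vanishes near $\Theta$ and equals one outside its $\frac12$-neighborhood. This changes neither $J$ nor the iterates. Outside that neighborhood it gives $\mathbb E(v^\top G)^2\ge4\alpha^2/9$ for every unit vector $v$.

### 6.1 Slow Ascent and Persistent Bias

**Proposition 3.** *Under (R) and Assumptions 1 and 2, one instance forces $1-a$ and another forces $2b$.*

*Proof.* Take $w=0$ in both. For the first, let $f=-\alpha/\log x$, $v_k=0$ and $x_1=3$. Then $x_k$ increases and $x_{k+1}^2\le x_k^2+C\eta_k$. Hence $x_k\le Ck^{(1-a)/2}$, and $f'(x_k)=\alpha/(x_k\log^2x_k)\ge k^{-(1-a)/2-o(1)}$.

For the second, let $f=-\alpha y^2/2$, $v_k=\alpha k^{-b}$ and $y_1=1$. Then $y_{k+1}$ is a convex combination of $y_k$ and $(\kappa_k'/\kappa_k)k^{-b}$. By induction, $k^{-b}/3\le y_k\le3$. ∎

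### 6.2 Noise-Induced Drift in Two Dimensions

In the next example, fluctuations of $y$ in either direction push $x$ away from zero. The coordinate $x$ has no additive noise that could bring it back. Drift induced by gradient noise is a familiar effect (see, e.g., Blanc et al., 2020). Here it keeps *every* iterate away from stationarity.

**Proposition 4.** *With an exact critic and $d\ge2$, an instance satisfying Assumption 1 forces $a$. If $a<3/4$, an instance satisfying Assumptions 1 and 2 forces $4a/3$.*

*Proof.* Take $q=1$ for the first claim and $q=2$ for the second, and let
$$f=-\frac\alpha{q+1}\Big[|x|^{q+1}+(y-x)_+^{q+1}+(-y-x)_+^{q+1}\Big].$$
This function is concave, and its $q$-th derivative is Lipschitz. Let $w=\alpha\int_0^y\chi$, where $\chi:\mathbb R\to[0,1]$ is smooth, equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Start at $(x,y)=(1,0)$.

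Put $P_k=(|y_k|-x_k)_+^q$. While $x_k>0$, the update is
$$x_{k+1}=x_k+\alpha\eta_k\kappa_k(P_k-x_k^q),\qquad y_{k+1}=y_k+\alpha\eta_k\kappa_k\big(z_k\chi(y_k)-\operatorname{sgn}(y_k)P_k\big).$$
The set $(0,1]\times[-1,1]$ is invariant. Indeed, steps are at most $4\alpha$, we have $x_{k+1}\ge(1-2\alpha\eta_k)x_k$, and neither $x$ nor $|y|$ increases once it is at least $1/2$. On this set $|\partial_xf|+|\partial_yf|\ge\alpha x^q>0$.

Let $\eta=n^{-a}$, and define $\rho$ by $\rho^{q+1}=\eta/\log^3n$. We show that $x_n>\rho$ w.o.p. By Borel–Cantelli, the instance then forces $2qa/(q+1)$, as claimed.

Let $\mathcal I$ consist of the $N=\lceil\rho^{1-q}/\eta\rceil$ indices preceding $n$. In both cases $N=o(n)$, so the step-sizes on $\mathcal I$ lie in $[\eta,2\eta]$. Also $N\eta^2\asymp\rho^2\log^3n$.

Suppose $x_n\le\rho$. Steps taken from $x\le2\rho$ lower $x$ by at most $4\alpha N\eta(2\rho)^q\le32\alpha\rho$ in total. A step taken from $x>2\rho$ ends above $(2-o(1))\rho$. Hence $x_j\le2\rho$ throughout $\mathcal I$. Summing the updates of $x$ gives
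$$\sum_{j\in\mathcal I}\eta_j\kappa_jP_j\le C\rho.\tag{6}$$
The average of $P_j$ is therefore at most $C\rho^q$. So for some constant $C_1$, at least $N/2$ indices in $\mathcal I$ have $|y_j|\le C_1\rho$. Let $j_0$ and $j_1$ be the first and last of them.

The function $\psi(y)=\sqrt{\rho^2+y^2}$ is convex and 1-Lipschitz. At each index just found, $|y_{j+1}-y_j|\asymp\eta=o(\rho)$, so the first-order Taylor remainder of $\psi$ is at least $c\eta^2/\rho$. At all other indices the remainder is nonnegative. Using (6) to bound the drift of $y$, we get
$$C\rho\ge\psi(y_{j_1})-\psi(y_{j_0})\ge\alpha\sum_{j_0\le j<j_1}\eta_j\kappa_jz_j\chi(y_j)\psi'(y_j)-C\rho+c\rho\log^3n.$$
The summands are martingale differences of size $O(\eta)$. By Azuma's inequality and a union bound, w.o.p. their sum over every subinterval of $\mathcal I$ has absolute value at most $\eta\sqrt N\log n\le C\rho\log^{5/2}n$. This contradicts the last display for large $n$. ∎

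### 6.3 Noise of Rank One

The dimension enters through a quadratic whose noise points in a single direction. The other directions feel this noise only through the drift, as in Kolmogorov's diffusion, which pairs a Brownian motion with its integral. Over a short time $t$ they fluctuate by $t^{3/2}$ rather than $t^{1/2}$.

**Proposition 5.** *Suppose $\ell_d:=a+2(1-a)/(d-4/3)<2a$. With an exact critic, an instance satisfying Assumptions 1 and 2 forces $\ell_d$.*

*Proof.* Let $S=\alpha\operatorname{diag}(1,\dots,d)$, $\mathbf v=\alpha(1,\dots,1)^\top$ and $f=-\frac12\theta^\top S\theta$. Let $w$ be $\mathbf v^\top\theta$ times a smooth cutoff that equals one for $\|\theta\|\le\frac14$ and zero for $\|\theta\|\ge\frac12$.

For small $\alpha$ the unit ball is invariant. Each of the four possible maps $\theta_k\mapsto\theta_{k+1}$ is the identity plus a contraction, and so is injective. Only countably many initial points can therefore ever reach the origin. Start at any other point of the ball.

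By Lemma 2,
$$\theta_{k+1}=(I-\eta_kS)\theta_k+\eta_k(z_k\mathbf v+\nu_k),$$
where the $\nu_k$ are martingale differences with $\|\nu_k\|\le C\|\theta_k\|$. Put $\eta=n^{-a}$ and $\Phi_{k,j}=\prod_{j<i<k}(I-\eta_iS)$.

For $k\in[n,2n]$, unroll the recursion back to $n/2$. The initial term is superpolynomially small, and $\sum_{n/2\le j<k}\eta_j^2\|\Phi_{k,j}\|^2\le C\eta$. Azuma's inequality gives $\|\theta_k\|\le C\sqrt\eta\log n$ w.o.p., and the same argument covers $k\in[n/2,n]$. Apply it again to the $\nu_j$, each multiplied by the indicator that $\theta_j$ obeys this bound. W.o.p., for all $k\in[n,2n]$,
$$\|\theta_k-Y_k\|\le C\eta\log^2n,\qquad Y_k:=\sum_{n/2\le j<k}\eta_jz_j\Phi_{k,j}\mathbf v.$$

Fix $\ell\in(\ell_d,2a)$ and let $\delta=n^{-\ell/2}$ and $r=\delta/\sqrt\eta$. Place a grid on $[n,2n]$ that includes $2n$ and has spacing $\lceil r^{2/3}/\eta\rceil$. It has at most $Cn^{1-a}r^{-2/3}$ points.

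Suppose $\|\theta_k\|\le\delta$, so that $\|Y_k\|\le2\delta$, and let $l\ge k$ be the next grid point. Then
$$Y_l=\Phi_{l,k-1}Y_k+\Big(\sum_{k\le j<l}\eta_jz_j\Big)\mathbf v+\sum_{k\le j<l}\eta_jz_j(\Phi_{l,j}-I)\mathbf v,$$
with $\|\Phi_{l,j}-I\|\le Cr^{2/3}$. W.o.p., simultaneously for all $k$, the last two terms have norms at most $C\sqrt\eta\,r^{1/3}\log n$ and $C\sqrt\eta\,r\log n$. Thus $Y_l/\sqrt\eta$ lies in a fixed box with one side $Cr^{1/3}\log n$ and $d-1$ sides $Cr\log n$.

The covariance of $Y_l/\sqrt\eta$ dominates $c\int_0^1e^{-tS}\mathbf v\mathbf v^\top e^{-tS}dt-C\eta I$. This is at least $cI$, because exponentials with distinct rates are linearly independent. By (1) with $\lambda=r$, the box has probability at most $Cr^{d-2/3}\log^dn$. A union bound over the grid gives
$$\Pr\Big(\min_{n\le k\le2n}\|\theta_k\|\le\delta\Big)\le Cn^{1-a}r^{d-4/3}\log^dn.$$
Since $\ell>\ell_d$, the right side decays polynomially. Apply Borel–Cantelli along powers of two, use $\|\nabla J(\theta)\|\ge\alpha\|\theta\|$, and let $\ell\downarrow\ell_d$. ∎

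### 6.4 Critics That Are Accurate Only in Mean

Condition (M) allows a critic to concentrate its error in rare bursts. Each burst can undo a long period of slow progress.

**Proposition 6.** *Under (M) and Assumption 1, with $d\ge2$, we have $\ell^*\le b$.*

*Proof.* For large $n$ let $\delta=n^{-b/2}$, $\alpha=10^{-3}$, $w=0$, $\theta_1=0$ and
$$f=\alpha\big[\sin(\delta x-y)+\tfrac1{50}\sin(100y)\big].$$
The constants of Assumption 1 do not depend on $n$. With $X=\delta x$, the update is
$$X_{k+1}=X_k+\alpha\delta^2\eta_k\kappa_k\cos(X_k-y_k),$$
$$y_{k+1}=y_k+\eta_k\big[\alpha\kappa_k\big(2\cos(100y_k)-\cos(X_k-y_k)\big)+\kappa_k'v_k\big].$$

Cut the iterations into slots whose step-sizes sum to between $1/\alpha$ and $2/\alpha$. Group the slots into windows of $m=\lfloor1/(100\delta^2)\rfloor$ slots. In each window the critic activates one slot uniformly at random. For $k\le n$ in an active slot it uses $v_k=\pm12\alpha$, with the sign of $X_k-y_k$. At all other times it is exact. Then $\mathbb E\|e_k\|\le C/m\le Ck^{-b}$ for $k\le n$, so (M) holds.

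In an active slot the gap $D_k=|X_k-y_k|$ obeys $D_{k+1}\le\max\{D_k-\alpha\eta_k,\ 31\alpha\}$. A gap below one is thus reduced to at most $0.031$ by the end of the slot.

Between active slots, and before the first, $X$ moves by at most $8m\delta^2\le0.08$. During such a period $y$ cannot decrease where $\cos(100y)\ge\frac12$, and cannot increase where $\cos(100y)\le-\frac12$. These zones have width $2\pi/300$, which exceeds the largest step $6\alpha$, and they recur with period $2\pi/100$. Hence $y$ moves by less than $0.1$.

By induction, $D_k\le1/4$ for all $k\le n$, and so $\partial_xJ(\theta_k)\ge\alpha\delta/2$. Therefore $K_\epsilon>n$ surely for $\epsilon=\alpha^2n^{-b}/4$. ∎

These examples cover every term in Theorem 1. Part (ii) follows from Propositions 3 and 4, and part (i) also uses Proposition 6. Part (iii) follows from Propositions 3–5. Their side conditions are harmless: if $a\ge3/4$ then $1-a<4a/3$, and if $\ell_d\ge2a$ then $4a/3<\ell_d$.

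## 7 Discussion

The upper bounds use the MDP only through Lemma 1, and Propositions 3–5 remain valid when $\kappa_k\equiv1$. Theorem 1(ii) and (iii), with the term $2b$ deleted, therefore also give the exact best-iterate exponents of SGD with step-size $k^{-a}$. This applies to bounded objectives with bounded Lipschitz sample gradients.

Like the theorem of KKR, these results count actor updates, and they do not provide a rule for recognizing the good iterate. The inexact critics in Section 6 are worst cases for (M) and (R). We do not claim that temporal difference learning behaves like them. We also leave open the exact exponent without Assumption 2(ii), and whether step-sizes other than $k^{-a}$ can remove the dependence on $d$.

## Appendix

### A.1 Proof of Lemma 3

**Linearization.** Number the iterations of the epoch from zero. Let $x_j=\theta_j-\theta_0$ and $t_k=\sum_{j<k}\eta_j$, and let $g,H$ be the gradient and Hessian at $\theta_0$. Let $N$ be the first index at which $t_N$ reaches the epoch's time limit.

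By Lemma 1, couple the $j$-th rollout with an auxiliary rollout of $\pi_{\theta_0}$. Let $\zeta_j$ be the resulting copy of $G(\theta_0)-g$. Its conditional law given the past is fixed, so the $\zeta_j$ are i.i.d. Write
$$x_{j+1}=x_j+\eta_j(g+Hx_j+\zeta_j+\nu_j+\beta_j),\qquad\beta_j=\mathbb E[\hat g_j\mid\mathcal F_j]-g-Hx_j.$$
The $\nu_j$ are bounded martingale differences. Before the epoch ends, Lemma 1, (R) and Assumption 2(i) give
$$\|\beta_j\|\le C(\bar\rho^2+n^{-b}),\qquad\mathbb E[\|\nu_j\|^2\mid\mathcal F_j]\le C(\bar\rho+n^{-b}).$$
By (4), $\eta\le\Lambda^{-150}\delta^{3/2}$. With $\beta=\delta/\Lambda^{50}$, it follows that
$$\|\beta_j\|\le\beta,\qquad\mathbb E[\|\nu_j\|^2\mid\mathcal F_j]\le\beta^2/\eta=o(1),\qquad\bar\rho^2\le\beta,\qquad\bar\rho^3\le\eta.\tag{7}$$
If the epoch ends before index $N$, extend the recursion to $N$ with $\nu_j=\beta_j=0$ and fresh copies of $\zeta_j$.

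**One coordinate.** Work in an eigenbasis of $H$. Fix a coordinate with eigenvalue $h$, and use the same letters for the components of vectors in that coordinate. For $1\le k\le N$ put
$$\omega_j=\eta_j\prod_{j<i<k}(1+\eta_ih),\qquad W=\sum_{j<k}\omega_j,$$
$$\Pi=\prod_{i<k}(1+\eta_ih)=1+hW,\qquad\Omega=\frac1W+\frac h2=\frac{1+\Pi}{2W}.$$
Since $\omega_j\le\eta_j(1+\Pi)$, we have $\Omega\ge1/(2t_k)\ge1/(4\tau)$ and $\sum_j\omega_j^2/W^2\le2\eta\Omega$. In particular, $\beta\le\sqrt{\eta\Omega}$.

Let a bar denote the average with weights $\omega_j/W$. Solving the recursion and applying Azuma's inequality gives, w.o.p. for all $k$ and all coordinates,
$$x_k/W=g+\bar\zeta+\bar\nu+\bar\beta,\qquad|\bar\zeta+\bar\nu+\bar\beta|\le2\sqrt{\eta\Omega}\log n.\tag{8}$$
Eliminating $g$, we obtain
$$gx_k+\tfrac12hx_k^2=\Omega x_k^2-x_k(\bar\zeta+\bar\nu+\bar\beta)\ge\tfrac12\Omega x_k^2-2\eta\log^2n.$$
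Sum over the coordinates at the final index of the epoch. The cubic Taylor remainder of $J$ is at most $C\bar\rho^3\le C\eta$. This proves the first claim.

**Exit from a non-calm start.** Take $k=N$, so that $t_N\ge\tau$. If the epoch ends with displacement at most $\rho$, then $\|x_N\|\le\rho$.

Suppose first that the second condition in (5) fails. Then some coordinate has $|g|>\Lambda\rho(|h|+1/\tau)/\sqrt d$. We have $1/W\le|h|+1/\tau$. For $h\ge0$ this is immediate, and for $h<0$ it follows from $\Pi\le1/(1+|h|\tau)$. Hence $\Omega\le2(|h|+1/\tau)$. Also $\sqrt{\eta\Omega}\le2\Omega\sqrt{\eta\tau}=2\Omega\rho/\Lambda$. If $|x_N|\le\rho$, then (8) gives $|g|\le2\rho(|h|+1/\tau)$, a contradiction.

Suppose instead that only the first condition fails. Then $\|g\|\le C\Lambda\rho=o(1)$. Take the coordinate supplied by Assumption 2(ii). It has $h>1/u$ and $\operatorname{Var}\zeta_j\ge c_0/2$. Since $W\ge\omega_0\ge c\eta e^{c\Lambda}$, the event $|x_N|\le\rho$ implies
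$$|g+\bar\zeta+\bar\nu|\le2\beta.$$
Let $s^2=\sum_j\omega_j^2/W^2\ge1/N\ge\eta/(4\tau)$. Then $\beta=o(s)$, and $\mathbb E\bar\nu^2=o(s^2)$ by (7). The standard deviation of $\bar\zeta$ is of order $s$. The first $\lfloor1/\eta\rfloor$ weights are all comparable to the largest one, so the Berry–Esseen error for $\bar\zeta$ is $o(1)$. The displayed event therefore has probability $o(1)$, uniformly in $g$. ∎

### A.2 Proof of Lemma 4

Padding the matrices with zeros, we may assume $d\ge7$, so that $p=d-4/3$. Put $B=H\Sigma^{1/2}$. For $s\le u$, the spectral theorem gives
$$\|e^{sH}\|\le e,\qquad\|e^{sH}B\|\le C/(1+s).\tag{9}$$

**Long times.** By (9), $\Gamma_u\preceq\Gamma_t+(C/t)I$, so $\Delta_u/\Delta_t\le(1+C/(tr^2))^{d/2}$. Times $t\ge r^{-2/3}$ therefore contribute at most
$$C(u+r^{-d+(d-2)/3})\le C(u+r^{-p}).$$

**Two eigenvalues.** Write $\lambda_1\ge\lambda_2$ for the two largest eigenvalues of a matrix, and put $\mu=\lambda_2(\Gamma_u)\le\lambda_1(\Gamma_u)\le C$. If $\mu\le r^2$, then $\Delta_u\le C/r$, and the remaining times contribute at most $Cr^{-5/3}$. We may thus assume $\mu>r^2$, in which case
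$$\Delta_u\le Cr^{-d}\mu^{(d-1)/2}\le Cr^{-d}\mu^3.\tag{10}$$
We claim that for $0<t\le1$,
$$\lambda_1(\Gamma_t)\ge ct\mu^2,\qquad\lambda_2(\Gamma_t)\ge ct^3\mu^4.\tag{11}$$

By Cayley–Hamilton, each component of $s\mapsto B^\top e^{stH}v$ solves a monic linear differential equation of order $d$ with bounded constant coefficients. By compactness, the $L^2(0,1)$ norm of such a solution is at least $c$ times the norm of its initial data. Hence, for every vector $v$,
$$v^\top\Gamma_tv\ge c\big(t\|B^\top v\|^2+t^3\|B^\top Hv\|^2\big).\tag{12}$$
In particular $\lambda_1(\Gamma_t)\ge ct\|B\|^2$. By (9), $\mu\le C\int_0^\infty\min\{\|B\|^2,s^{-2}\}ds\le C\|B\|$. This proves the first bound in (11).

For the second, let $v$ be a top unit eigenvector of $\Gamma_t$. Put $P=I-vv^\top$ and $\sigma^2=\lambda_2(\Gamma_t)/t^3$. Applying (12) on $v^\perp$ gives $\|PB\|,\|PHB\|\le C\sigma$. Write $B=vy^\top+PB$ with $y=B^\top v$. It follows that $\|PHv\|\,\|y\|\le C\sigma$.

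With $h=v^\top Hv\le1/u$, Duhamel's formula reads
$$e^{sH}v-e^{sh}v=\int_0^se^{(s-s')H}e^{s'h}PHv\,ds'.$$
So $\|Pe^{sH}v\|\le Cs\|PHv\|$, and therefore $\|Pe^{sH}B\|\le C(1+s)\sigma$ for $s\le u$. Together with (9) and the Courant–Fischer theorem, this yields
$$\mu\le\|P\Gamma_uP\|\le C\int_1^\infty\min\{\sigma^2s^2,s^{-2}\}\,ds\le C\sqrt\sigma.$$
Thus $\sigma^2\ge c\mu^4$, which completes the proof of (11).

**Short times.** By (11), $\Delta_t\ge c\mu^3\max\{t^{1/2}/r,\ t^2/r^2\}$ for $t\le1$. By monotonicity, $\Delta_t\ge c\mu^3/r^2$ for $t\ge1$. The factor $\mu^3$ cancels against (10), so times $t\le r^{-2/3}$ contribute at most
$$Cr^{-d}\Big(\int_0^{r^{2/3}}\frac{r\,dt}{t^{1/2}}+\int_{r^{2/3}}^1\frac{r^2\,dt}{t^2}+r^2r^{-2/3}\Big)\le Cr^{-d+4/3}.\qquad∎$$

### A.3 Proof of Lemma 5

We keep the notation of Appendix A.1, with time limit $u$.

**The epoch lasts its full time.** Since $h\le1/u$, every coordinate satisfies $\Pi\le C$ and
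$$W\le C\min\{u,1/|h|\}\le C/(|h|+1/\tau).$$
Also $W\sqrt{\eta\Omega}\le C\sqrt{\eta\tau}=C\rho/\Lambda$. By (5) and (8), w.o.p. $\|x_k\|\le C\Lambda\rho<\bar\rho$ for all $k\le N$.

**The gradient is nearly linear in the noise.** On this event, $\nabla J(\theta_k)=g+Hx_k+O(\beta)$. In each coordinate,
$$g+hx_k=\Pi g+h\sum_{j<k}\omega_j(\zeta_j+\nu_j+\beta_j).$$
Let $\mathcal I=\{k:u/2\le t_k<u\}$. For $k\in\mathcal I$, three of these terms are $o(\delta)$:

- By (5), $|\Pi g|\le\Lambda\rho\,e^{ht_k}(|h|+1/\tau)\le C\Lambda\rho/u=C\delta/\Lambda$.
- Since $|h|W=|\Pi-1|\le C$, the $\beta_j$ contribute at most $C\beta$.
- The $\nu_j$ contribute a martingale with increments at most $C\eta\le C\beta/\Lambda$ and, by (7), total conditional variance at most $C\beta^2$. By Freedman's inequality it is at most $\beta\log n$ w.o.p.

Put $\Phi_{l,j}=\prod_{j<i<l}(I+\eta_iH)$, and define
$$Y_{k,l}=\sum_{k\le j<l}\eta_j\Phi_{l,j}H\zeta_j,\qquad Y_l=Y_{0,l}.$$
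We have shown that w.o.p. $\|\nabla J(\theta_k)-Y_k\|\le\delta/4$ for all $k\in\mathcal I$.

**Small-ball probabilities.** Define $\Gamma_t$ and $\Delta_t$ as in Lemma 4, with $\Sigma=\operatorname{Cov}\zeta_j$. For $t_l\le u$ and $s\in[t_l-t_{j+1},t_l-t_j]$, we have $\|\Phi_{l,j}-e^{sH}\|\le C\eta$. Indeed, the error in each coordinate is at most $C\eta(|h|+h^2s)e^{hs}$.

For a unit vector $v$, the triangle inequality in $L^2$ then shows that the square roots of
$$\sum_{k\le j<l}\eta_j\|\Sigma^{1/2}H\Phi_{l,j}v\|^2\qquad\text{and}\qquad v^\top\Gamma_{t_l-t_k}v$$
differ by at most $C\eta\sqrt u\le r$. Since $\eta_j\asymp\eta$, the matrices $I+\delta^{-2}\operatorname{Cov}Y_{k,l}$ and $I+r^{-2}\Gamma_{t_l-t_k}$ are within constant factors in the semidefinite order.

A centered Gaussian with covariance $V$ gives the ball of radius $\delta/4$ about the origin mass at least $c\det(I+V/\delta^2)^{-1/2}$. It gives any ball of radius $\delta$ mass at most $C\det(I+V/\delta^2)^{-1/2}$. Both facts follow by comparing balls with cubes in an eigenbasis of $V$.

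Apply (1) with $\lambda=\delta/4$. Its error $Ce^{-c\delta/\eta}$ is negligible compared with $1/\Delta_u\ge cr^d$. Thus, for $k\le l$ in $\mathcal I$,
$$\Pr(\|Y_k\|\le\delta/2)\ge\frac c{\Delta_u},\qquad\sup_y\Pr(\|Y_{k,l}-y\|\le\delta/2)\le\frac C{\Delta_{t_l-t_k}}.$$

**Second moment.** We finish with the classical occupation-time argument. Let
$$Z=\sum_{k\in\mathcal I}\eta_k1\{\|Y_k\|\le\delta/2\},$$
so that $\mathbb EZ\ge cu/\Delta_u$. We have $Y_l=\Phi_{l,k-1}Y_k+Y_{k,l}$, with $Y_{k,l}$ independent of $Y_k$. Since $\Delta_t$ is nondecreasing,
$$\mathbb EZ^2\le C\,\mathbb EZ\Big(\eta+\int_0^u\frac{dt}{\Delta_t}\Big)\le C\,\mathbb EZ\int_0^u\frac{dt}{\Delta_t}.$$
The last step uses $\Delta_\eta\le C$, which holds because $\eta\le r^2$. By Cauchy–Schwarz and Lemma 4,
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{cu}{\int_0^u(\Delta_u/\Delta_t)\,dt}\ge\frac{cu}{u+r^{-p}}.$$
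This bound is at least a fixed negative power of $n$, so discarding the exceptional events above changes only the constant. Outside those events, $Z>0$ implies $\|\nabla J(\theta_k)\|\le3\delta/4$ for some $k\in\mathcal I$. ∎
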